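# THE STRENGTH OF RANK INEQUALITIES FOR THE BALANCED (ACYCLIC) INDUCED SUBGRAPH POLYTOPE

Claude

*Autonomous unpublished manuscript*

#### Abstract

A transversal of a signed graph is a node set whose deletion leaves a balanced graph. We measure a relaxation of the balanced induced subgraph polytope by its worst-case integrality gap for the minimum weight transversal problem on $n$ nodes. For the frustrated cycle inequalities this gap is known to be $\Theta(\log n)$. We show that for the system of all rank inequalities it is $\Theta(\sqrt{\log n})$. More generally, for $1\le R\le n$, the system of all valid inequalities with integer coefficients of absolute value at most $R$ has gap $\Theta(\sqrt{\log(2n/R)})$. The lower bound already holds for bipartite induced subgraphs of simple graphs. The polytope of acyclic induced subgraphs behaves differently: its gap is $(\log n)^{1+o(1)}$ whenever $R\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

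Key words: Balanced subgraphs, acyclic subgraphs, rank inequalities, integrality gap.

## 1. Introduction

Throughout, $G=(V,E)$ is a finite loopless graph, possibly with parallel edges. For $Y\subseteq V$ we write $G[Y]$ for the subgraph induced by $Y$, $E(Y)$ for its edge set, and $G-Y$ for $G[V\setminus Y]$.

In a *signed graph* every edge $e$ has a sign $s(e)\in\{-1,1\}$. A *labelling* is a map $\sigma:V\to\{-1,1\}$, and it *satisfies* the edge $e=uv$ if $\sigma(u)\sigma(v)=s(e)$. The graph is *balanced* if some labelling satisfies all its edges. For a *negative graph*, in which all signs are $-1$, this means bipartite. The incidence vectors of the sets $Y$ for which $G[Y]$ is balanced are the vertices of the *balanced induced subgraph polytope* $P(G)$.

A set $X\subseteq V$ is a *transversal* if $G-X$ is balanced. Given node weights $w\ge0$, let $\tau_w(G)$ be the minimum weight of a transversal. Thus

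$$\tau_w(G)=\min\{w(\mathbf 1-x)\mid x\in P(G)\}.$$

For negative graphs this is the weighted odd cycle transversal problem.

Barahona and Mahjoub [3] began the study of the facets of $P(G)$, concentrating on the *rank inequalities*

$$x(Y)\le r(Y),\qquad Y\subseteq V,$$

where $r(Y)$ is the largest number of nodes in a balanced induced subgraph of $G[Y]$. Their cycle, clique and biclique inequalities have this form, as do their families of facets for series parallel graphs. They also gave operations that build new facets from old ones, and pointed to the use of partial descriptions in linear programming methods. Further facets for negative graphs appear in [10].

In this paper we shall determine how much any such partial description can achieve, in terms of the size of its coefficients. As in Goemans [12], we judge a class of inequalities by the worst ratio between the true minimum and the linear programming bound. For the cycle inequalities this ratio is $\Theta(\log n)$ on graphs with $n$ nodes. The upper bound comes from region growing [11], and the lower bound from graphs of logarithmic girth with no large stable set.

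We shall prove that the valid inequalities with integer coefficients of absolute value at most $R$, where $1\le R\le n$, together give the ratio

$$\Theta\big(\sqrt{\log(2n/R)}\big).$$

So the rank inequalities improve the cycle bound from $\log n$ to $\sqrt{\log n}$, and no further. Admitting all coefficients up to $n^{1-\varepsilon}$, for fixed $\varepsilon>0$, gains only a constant factor. A bounded ratio requires coefficients of order $n$. These are statements about polyhedra, and we do not claim an efficient algorithm.

The results of [3] all have counterparts for acyclic induced subgraphs of directed graphs. We shall see that our upper bound does not.

We know of no earlier upper bound of order below $\log n$ for the rank inequalities. The closest work concerns stable sets, with the kept weight as objective. There the weakness of rank inequalities appears as a gap between the fractional chromatic number and the Hall ratio. Dvořák, Ossona de Mendez and Wu [8] showed that the former is not bounded by any function of the latter, and it remains unbounded for Hall ratio close to $2$ [18]. Steiner [16] showed that the largest quotient is $(\log n)^{1-o(1)}$. From these constructions we borrow the idea of combining a few heavy nodes with many light ones, among which small sets are sparse.

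The factor $\sqrt{\log n}$ is familiar from the semidefinite relaxations of Arora, Rao and Vazirani [2]. Agarwal, Charikar, Makarychev and Makarychev [1] applied them to deletion problems, and we follow their scheme of removing one piece of the graph at a time. It is also known that coarse Euclidean information suffices for the method of [2], cf. [7, 14]. The main new step in our upper bound is to extract such information from the rank inequalities alone.

Section 2 states the main theorem. Section 3 proves the lower bound, and Sections 4 and 5 prove the upper bound. Section 6 treats directed graphs.

We close this section with notation and standard tools. Logarithms are natural unless a base is shown, $c_0,c_1,\ldots$ are positive absolute constants, and $y(Y)=\sum_{v\in Y}y(v)$. A *walk* may repeat nodes and edges, and may consist of one node. Its sign $s(W)$ is the product of the signs of its edges, counted with multiplicity. A labelling $\sigma$ *violates* a walk $W$ from $u$ to $v$ if $\sigma(u)\sigma(v)\ne s(W)$.

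**(1.1)** A set of $\alpha2^d$ nodes of the $d$-dimensional cube has at least $c_0\alpha(1-\alpha)2^d/\sqrt d$ neighbours outside itself.

**(1.2)** The mean of $m$ independent copies of a $0/1$ random variable falls below its expectation by more than $\eta$ with probability at most $e^{-2\eta^2m}$.

**(1.3)** The maximum of $m$ centred, jointly Gaussian variables, each of variance at most $\eta^2$, has expectation at most $\eta\sqrt{2\log m}$ and variance at most $\eta^2$.

Statement (1.1) follows from Harper's theorem [13], and also from [17]. For (1.2) and (1.3) see [6].

## 2. Relaxations of $P(G)$

We use the variables $y=\mathbf 1-x$. For $a\ge0$, the strongest valid inequality $ax\le\alpha$ for $P(G)$ becomes

$$ay\ge\tau_a(G).\tag{2.1}$$

Negative coefficients need not be considered. Balance is inherited by induced subgraphs, so replacing the negative coefficients by zero preserves validity. The new inequality, together with $x\ge0$, implies the old one.

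For an integer $R\ge1$ set

$$K_R(G)=\{y\in\mathbb R_+^V\mid y\text{ satisfies (2.1) for all }a\in\{0,1,\ldots,R\}^V\}.$$

The right-hand sides are not restricted. We have left out the bounds $y\le\mathbf 1$, because our upper bounds do not need them and the points in our lower bounds satisfy them.

The polyhedron $K_1(G)$ is given by the rank inequalities, which now read

$$y(Y)\ge\tau(Y)\quad\text{for all }Y\subseteq V.\tag{2.2}$$

Here $\tau(Y)=|Y|-r(Y)$ is the minimum size of a transversal of $G[Y]$. Note that $K_R(G)\subseteq K_1(G)$, and that the restriction to $Y$ of a point of $K_1(G)$ belongs to $K_1(G[Y])$.

The *gap* $\gamma_R(G)$ is the least $\gamma\ge1$ such that

$$\tau_w(G)\le\gamma\,wy\quad\text{for all }w\ge0\text{ and }y\in K_R(G).$$

Let $\gamma(n,R)$ be its maximum over the signed graphs with $n$ nodes.

**Theorem 2.3.** *For all integers $1\le R\le n$,*

$$c_1\sqrt{\log(2n/R)}\le\gamma(n,R)\le c_2\sqrt{\log(2n/R)}.$$

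*The lower bound holds even if only simple negative graphs are allowed.*

## 3. Construction of graphs with a large gap

We first give a condition under which a very small point belongs to $K_R(G)$.

**Lemma 3.1.** *Let $d\ge3$ be an integer, and let $V$ be partitioned into $T$ and $L$. Suppose that*

(i) *$G-T$ is balanced,*

(ii) *$E(L)$ is partitioned into $d$ classes, and deleting the edges of any one class from $G$ leaves a balanced graph,*

(iii) *$|E(Y)|\le3|Y|$ for every $Y\subseteq L$ with $|Y|\le dR|T|$.*

*Then the point $y$ that equals $3/d$ on $L$ and $0$ on $T$ belongs to $K_R(G)$.*

**Proof.** Let $a\in\{0,\ldots,R\}^V$, and set $Y_j=\{v\in L\mid a_v\ge j\}$ for $j=1,\ldots,R$. There are two cases.

*Case 1.* $|Y_1|>dR|T|$. By (i),

$$\tau_a(G)\le a(T)\le R|T|\le|Y_1|/d\le ay.$$

*Case 2.* $|Y_1|\le dR|T|$. By (iii),

$$\sum_{uv\in E(L)}\min\{a_u,a_v\}=\sum_{j=1}^R|E(Y_j)|\le3\sum_{j=1}^R|Y_j|=3a(L).$$

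Some class contributes at most $3a(L)/d=ay$ to the left-hand side. Choose an end of smaller weight from each edge of this class. By (ii) the chosen nodes form a transversal, so $\tau_a(G)\le ay$. $\square$

Condition (iii) will come from a random construction. An *$N$-lift* of a simple graph $F$ is obtained by replacing each node by a set of $N$ nodes, called its *fibre*, and each edge by a perfect matching between the two corresponding fibres.

**Lemma 3.2.** *Let $F$ be a simple graph with $h\ge2$ nodes, and let $N=Rh^3$. Then $F$ has an $N$-lift in which every set of $m\le Rh^2/4$ nodes spans at most $3m$ edges.*

**Proof.** Choose the matchings independently and uniformly. Let $1\le m\le Rh^2/4=N/(4h)$. Since $3m\le N/2$, any $3m$ given pairs of nodes are all edges with probability at most $(2/N)^{3m}$. Hence the probability that some $m$ nodes span $3m$ or more edges is at most

$$\binom{hN}{m}\binom{\binom m2}{3m}\Big(\frac2N\Big)^{3m}\le\Big(\frac{ehN}{m}\Big)^m\Big(\frac{em}{3N}\Big)^{3m}\le\Big(\frac{ehm^2}{N^2}\Big)^m\le4^{-m}.$$

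These numbers sum to less than one. $\square$

**Theorem 3.3.** *For every odd $d\ge3$ and every $R\ge1$ there is a simple negative graph $G$ with at most $2R\cdot16^d$ nodes and $\gamma_R(G)\ge c_3\sqrt d$.*

**Proof.** Let $F$ be the cube on $\{-1,1\}^d$, so that $h=2^d$. Take the lift given by Lemma 3.2, and call its node set $L$. For each antipodal pair $\{p,-p\}$ add one node $t_p=t_{-p}$, joined to every node in the fibres of $p$ and $-p$. Let $T$ be the set of added nodes, and make all edges negative. The resulting graph $G$ has $Rh^4+h/2\le2R\cdot16^d$ nodes.

First we check the hypotheses of Lemma 3.1. A lift of the cube is bipartite, which gives (i). Since $dR|T|=dRh/2\le Rh^2/4$, we have (iii).

For (ii), let class $i$ consist of the edges that lie over cube edges of direction $i$. Label the fibre of $p$ by $\prod_{j\ne i}p_j$, and give $t_p$ the opposite label. This is well defined because $d-1$ is even. It satisfies every edge outside class $i$.

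Thus the point $y$ of Lemma 3.1 belongs to $K_R(G)$. Set $w=1$ on $L$ and $w=|L|$ on $T$. Then

$$wy=3|L|/d.\tag{3.4}$$

Now we bound $\tau_w(G)$. A transversal that meets $T$ has weight at least $|L|$. Let $X\subseteq L$ be a transversal, and let $\sigma$ satisfy all edges of $G-X$. Set

$$A=\Big\{p\ \Big|\ \sigma(t_p)\prod_{j=1}^dp_j=1\Big\},\qquad Z=\{p\mid X\text{ contains at least half of the fibre of }p\}.$$

Since $d$ is odd, $A$ contains exactly one point of each antipodal pair. So $|A|=2^{d-1}$.

Let $pq$ be a cube edge with $p\in A$ and $q\notin A$. Then $\sigma(t_p)=\sigma(t_q)$, so all nodes of these two fibres that are not in $X$ have the same label. Hence $X$ meets each of the $N$ matching edges between the fibres, and $p$ or $q$ belongs to $Z$.

It follows that every neighbour of $A\setminus Z$ outside this set lies in $Z$. Either $|Z|\ge2^d/4$, or $A\setminus Z$ contains between a quarter and a half of the cube. In the second case (1.1) gives $|Z|\ge\frac3{16}c_02^d/\sqrt d$. Since $|X|\ge N|Z|/2$ and $|L|=N2^d$, we obtain

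$$\tau_w(G)\ge\min\Big\{\frac18,\frac{3c_0}{32}\Big\}\frac{|L|}{\sqrt d}.$$

Comparison with (3.4) proves the theorem. $\square$

**Proof of the lower bound in Theorem 2.3.** Take the largest odd $d\ge3$ with $2R\cdot16^d\le n$, and add isolated nodes to the graph of Theorem 3.3. By maximality, $\log(2n/R)=O(d)$. If there is no such $d$, then $n/R$ is bounded by a constant and $\gamma_R(G)\ge1$ suffices. $\square$

## 4. Rank inequalities and random labellings

Set $\delta=2^{-52}$. In this section $y$ is a point of $K_1(G)$ with $y(v)\le\delta$ for all $v\in V$.

Give the edge $e=uv$ the length $\ell(e)=y(u)+y(v)$, and let $\operatorname{dist}$ be the resulting distance. If a walk has length $\ell$ and node set $Y$, then $y(Y)\le\max\{\ell,\delta\}$.

The nodes of a closed walk of sign $-1$ induce a graph that is not balanced. By (2.2), such a walk has length at least $1$. Consequently, all walks from $u$ to $v$ of length less than $1/2$ have the same sign. When such a walk exists, we denote its sign by $s(u,v)$.

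Set

$$B(z)=\{u\in V\mid\operatorname{dist}(z,u)\le5\delta\}.$$

A shortest path from $z$ to a node of $B(z)$ stays inside $B(z)$.

The following lemma is the only place where we need rank inequalities other than those of cycles.

**Lemma 4.1.** *Let $\emptyset\ne U\subseteq V$. Let $W$ be drawn from a probability distribution on finitely many walks, each of length at most $30\delta$ and with both ends in $U$. Suppose that two independent copies of $W$ have a common node with probability at most $32/|U|$. Then some labelling violates $W$ with probability at most $2^{-9}$.*

**Proof.** Draw $m=2^{20}|U|$ independent copies $W_1,\ldots,W_m$. Only the labels on $U$ determine whether $W$ is violated. By (1.2), the following statement fails with probability at most $2^{|U|}e^{-2|U|}<1/2$:

$$\Pr[\sigma\text{ violates }W]\le\frac{|\{i\mid\sigma\text{ violates }W_i\}|}{m}+2^{-10}\quad\text{for every labelling }\sigma.\tag{4.2}$$

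Let $I$ be the number of ordered pairs $(i,j)$, with $i=j$ allowed, such that $W_i$ and $W_j$ have a common node. Its expectation is at most $m+32m^2/|U|\le2^{26}m$. By Markov's inequality we can fix a sample for which (4.2) holds and $I\le2^{27}m$.

Let $Y$ be the set of all nodes of the sampled walks. By (2.2), $G[Y]$ has a transversal $X$ with

$$|X|\le y(Y)\le30\delta m\le2^{-47}m.$$

Assign each $W_i$ that meets $X$ to one of its nodes in $X$, and let $m_v$ be the number of indices assigned to $v$. Then $\sum_vm_v^2\le I$, and hence

$$\Big(\sum_{v\in X}m_v\Big)^2\le|X|\,I\le2^{-20}m^2.$$

So at most $2^{-10}m$ of the sampled walks meet $X$. A labelling that satisfies all edges of $G[Y\setminus X]$ violates none of the others. The result follows from (4.2). $\square$

For the rest of this section, $T$ is a nonempty set of at most $k$ nodes, and $J=\lceil\log_22k\rceil$.

**Lemma 4.3.** *For every probability distribution $\mu$ on $T$ there are a set $A\subseteq T$ with $\mu(A)\ge1/(4J)$ and a random labelling $\sigma$ such that*

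$$\Pr[\sigma(z)\sigma(u)\ne s(z,u)]\le2^{-7}\quad\text{for all }z\in A\text{ and }u\in B(z).\tag{4.4}$$

**Proof.** Call $z,z'\in T$ *close* if $B(z)\cap B(z')\ne\emptyset$. We partition $T$ greedily, starting with $T_1=T$. While $T_i\ne\emptyset$, choose $z_i\in T_i$ so that

$$C_i=\{z\in T_i\mid z\text{ is close to }z_i\}$$

has maximum measure, and set $T_{i+1}=T_i\setminus C_i$. We call $z_i$ the *centre* of $C_i$. It belongs to $C_i$, and distinct centres are not close.

The sets with $\mu(C_i)\le2^{-J}$ have total measure at most $1/2$. Hence there is $\lambda\in\{1,\frac12,\ldots,2^{1-J}\}$ such that the union $C$ of the sets with $\lambda/2<\mu(C_i)\le\lambda$ has

$$\mu(C)\ge1/(2J).$$

Let $U$ be the set of their centres, so that $|U|\le2\mu(C)/\lambda$. Let $p$ be the distribution $\mu$ conditioned on $C$.

If $C_i$ is the first of these sets, then $C\subseteq T_i$. The choice of $z_i$ therefore gives

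$$p(\{z'\in C\mid z'\text{ is close to }z\})\le\frac{\lambda}{\mu(C)}\le\frac2{|U|}\quad\text{for every }z\in C.\tag{4.5}$$

For $z\in C$ let $\hat z$ be the centre of the set containing $z$, and put $B^*(z)=B(z)\cup B(\hat z)$. If $z$ and $z'$ are drawn independently from $p$, then

$$\Pr[B^*(z)\cap B^*(z')\ne\emptyset]\le8/|U|.\tag{4.6}$$

Indeed, an intersection requires that one of the pairs $(z,z')$, $(\hat z,z')$, $(z,\hat z')$ be close, or that $\hat z=\hat z'$. By (4.5), each of these four events has probability at most $2/|U|$.

For each $z\in C$ fix a walk $W(z)$ from $\hat z$ to $z$ that lies in $B^*(z)$ and has length at most $10\delta$.

We claim that for any probability distributions $\nu_z$ on $B(z)$, $z\in C$, there is a labelling $\sigma$ with

$$\sum_{z\in C}p(z)\,\nu_z(\{u\mid\sigma(z)\sigma(u)\ne s(z,u)\})\le2^{-8}.\tag{4.7}$$

To prove this, draw $z$ from $p$. With probability $1/2$ set $u=z$, and otherwise draw $u$ from $\nu_z$. Given $u$, draw $z'$ independently of $z$, from the conditional distribution of $z$. Then $(z',u)$ has the same distribution as $(z,u)$.

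Let $W$ consist of $W(z)$, a shortest path from $z$ to $u$, a shortest path from $u$ to $z'$, and the reverse of $W(z')$. This walk has length at most $30\delta$, has its ends in $U$, and lies in $B^*(z)\cup B^*(z')$. By (4.6), two independent copies of it meet with probability at most $32/|U|$. Let $\sigma_0$ be the labelling given by Lemma 4.1, and set

$$o(z,u)=\sigma_0(\hat z)\,s(W(z))\,s(z,u).$$

Then $\sigma_0$ violates $W$ exactly when $o(z,u)\ne o(z',u)$.

Define $\sigma(u)$ to be a most likely value of $o(z,u)$ given $u$; nodes of probability zero are labelled arbitrarily. If the other value has conditional probability $q\le1/2$, then $o(z,u)\ne o(z',u)$ has conditional probability $2q(1-q)\ge q$. Thus $\Pr[\sigma(u)\ne o(z,u)]\le2^{-9}$, that is,

$$p(\{z\mid\sigma(z)\ne o(z,z)\})+\sum_{z\in C}p(z)\,\nu_z(\{u\mid\sigma(u)\ne o(z,u)\})\le2^{-8}.$$

Since $o(z,z)\,o(z,u)=s(z,u)$, this proves (4.7).

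Finally, consider the finite game in which one player chooses a labelling $\sigma$ and the other chooses a node $u_z\in B(z)$ for every $z\in C$. The first player pays $p(\{z\mid\sigma(z)\sigma(u_z)\ne s(z,u_z)\})$. By (4.7), every mixed strategy of the second player has a reply of expected cost at most $2^{-8}$. The minimax theorem gives a random labelling with

$$\sum_{z\in C}p(z)\max_{u\in B(z)}\Pr[\sigma(z)\sigma(u)\ne s(z,u)]\le2^{-8}.$$

Let $A$ consist of those $z\in C$ for which the maximum is at most $2^{-7}$. Then $p(A)\ge1/2$, so $\mu(A)\ge1/(4J)$. $\square$

The bound (4.4) does not improve when $u$ is very near $z$. We now pass to a function whose variation along each edge is bounded in proportion to the length of that edge. This is a signed version of the structure theorem of [2]. The use of the variance of a Gaussian maximum over a ball follows the exposition in [4]. Averaging over the radius allows a short direct proof.

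**Lemma 4.8.** *Let $A\subseteq T$ and a random labelling satisfy (4.4). Then there are a random function $\varphi:V\to\mathbb R$ and an almost surely positive random number $M$ such that*

(i) $\mathbb E M\le\sqrt{2\log2k}$,

(ii) *$|\varphi(u)-s(e)\varphi(v)|\le2M\ell(e)/\delta$ for every edge $e=uv$,*

(iii) *$\mathbb E|\varphi(u)|\ge1/2$ whenever $\operatorname{dist}(u,A)\le2\delta$.*

**Proof.** Let $q_\sigma$ be the probability of the labelling $\sigma$, and let the $\xi_\sigma$ be independent standard Gaussian variables. Set

$$g(v)=\sum_\sigma\sqrt{q_\sigma}\,\sigma(v)\,\xi_\sigma,\qquad M=\max_{v\in T}|g(v)|.$$

Each $g(v)$ is standard Gaussian, so (i) follows from (1.3).

For $\epsilon\in\{-1,1\}$ and $t\ge0$, let $\psi_t^\epsilon(u)$ be the maximum of $\epsilon\,s(W)g(v)$ over all $v\in T$ and all walks $W$ from $u$ to $v$ of length at most $t$. If there is no such walk, set $\psi_t^\epsilon(u)=-M$. Define

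$$\bar\psi^\epsilon(u)=\frac1\delta\int_{2\delta}^{3\delta}\psi_t^\epsilon(u)\,dt,\qquad\varphi(u)=\tfrac12\big(\bar\psi^{+1}(u)-\bar\psi^{-1}(u)\big).$$

Let $e=uv$ be an edge. Putting $e$ in front of a walk that starts at $u$ shows that

$$\psi_t^\epsilon(u)\le\psi_{t+\ell(e)}^{\epsilon s(e)}(v).$$

All these values lie in $[-M,M]$. So shifting the interval of integration by $\ell(e)$ changes an integral by at most $2M\ell(e)$. Applying this to both directions of $e$, we obtain

$$|\bar\psi^\epsilon(u)-\bar\psi^{\epsilon s(e)}(v)|\le2M\ell(e)/\delta.$$

This implies (ii).

Now let $z\in A$, $\operatorname{dist}(u,z)\le2\delta$ and $2\delta\le t\le3\delta$. The set $T(t)=\{v\in T\mid\operatorname{dist}(u,v)\le t\}$ contains $z$ and lies in $B(z)$. For $v\in T(t)$ we have $s(u,v)=s(u,z)s(z,v)$. Hence

$$\psi_t^\epsilon(u)=\epsilon\,s(u,z)g(z)+Z_t^\epsilon,\qquad Z_t^\epsilon=\max_{v\in T(t)}\epsilon\,s(u,z)\big(s(z,v)g(v)-g(z)\big).$$

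By (4.4), each variable in this maximum has variance $4\Pr[\sigma(z)\sigma(v)\ne s(z,v)]\le1/16$. By (1.3), $Z_t^\epsilon$ has variance at most $1/16$.

Replacing $\xi$ by $-\xi$ exchanges $Z_t^{+1}$ and $Z_t^{-1}$, so they have the same expectation. Therefore $\mathbb E|Z_t^{+1}-Z_t^{-1}|\le1/2$. Since

$$\varphi(u)=s(u,z)g(z)+\frac1{2\delta}\int_{2\delta}^{3\delta}(Z_t^{+1}-Z_t^{-1})\,dt,$$

we conclude that $\mathbb E|\varphi(u)|\ge\sqrt{2/\pi}-1/4>1/2$. $\square$

## 5. Construction of transversals

We shall bound the gap of the rank inequalities in terms of the size of a smallest transversal. This form of the bound is what we need to handle larger coefficients. We begin with a threshold argument.

**Lemma 5.1.** *Let $w$ and $y$ be positive vectors, and set $\rho(v)=w(v)y(v)$. Suppose that $f:V\to\mathbb R$, $f\ne0$, and $b:V\to\mathbb R_+$ satisfy*

$$|f(u)-s(e)f(v)|\le b(u)y(u)+b(v)y(v)\quad\text{for every edge }e=uv,\tag{5.2}$$

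$$\sum_v\rho(v)b(v)\le\Gamma\sum_v\rho(v)|f(v)|.\tag{5.3}$$

*Then there are disjoint sets $S,X\subseteq V$, not both empty, such that*

(i) *$G[S]$ is balanced,*

(ii) *no edge joins $S$ to $V\setminus(S\cup X)$,*

(iii) $w(X)\le2\Gamma\rho(S\cup X)$.

**Proof.** For $t>0$ set

$$S_t=\{v\mid|f(v)|-b(v)y(v)>t\},\qquad X_t=\big\{v\ \big|\ \big||f(v)|-t\big|\le b(v)y(v)\big\}.$$

Label each node of $S_t$ by the sign of $f$. If an edge $uv$ inside $S_t$ were not satisfied, the left-hand side of (5.2) would be $|f(u)|+|f(v)|$, which exceeds the right-hand side. This gives (i).

If $u\in S_t$ and $v$ is a neighbour of $u$, then (5.2) gives $|f(v)|+b(v)y(v)>t$. So $v\in S_t\cup X_t$, which is (ii).

Finally,

$$\int_0^\infty w(X_t)\,dt\le2\sum_v\rho(v)b(v),\qquad\int_0^\infty\rho(S_t\cup X_t)\,dt\ge\sum_v\rho(v)|f(v)|>0.$$

By (5.3), condition (iii) holds for some $t$ with $S_t\cup X_t\ne\emptyset$. $\square$

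**Theorem 5.4.** *Let $k\ge1$ be an integer, and let $G$ be a signed graph that has a transversal of at most $k$ nodes. Then*

$$\gamma_1(G)\le c_4\sqrt{\log2k}.$$

**Proof.** With $\delta$ and $J$ as in Section 4, set

$$\Lambda=\sqrt{2\log2k},\qquad\beta=\frac{\log8J}{\delta},\qquad\Gamma=\frac{24\Lambda}{\delta}+2\beta.$$

Then $\Gamma=O(\sqrt{\log2k})$. We show by induction on $|V|$, with $k$ fixed, that $\tau_w(G)\le2\Gamma\,wy$ for all $w\ge0$ and $y\in K_1(G)$. The case $V=\emptyset$ is trivial.

Increasing $y$ preserves (2.2), so by continuity we may assume that $w$ and $y$ are positive. After scaling $w$, the numbers $\rho(v)=w(v)y(v)$ form a probability distribution.

It is enough to find sets $S$ and $X$ as in the conclusion of Lemma 5.1. The induction hypothesis then applies to $G-(S\cup X)$, and the union of $X$ with a transversal of that graph is a transversal of $G$.

If $y(v)>1/(2\beta)$ for some $v$, we take $S=\emptyset$ and $X=\{v\}$. So assume that $y(v)\le1/(2\beta)\le\delta$ for all $v$. The results of Section 4 now apply. Let $T$ be a nonempty transversal with $|T|\le k$, and set

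$$V_0=\{v\mid\operatorname{dist}(v,T)\le\delta\}.$$

We construct $f$ and $b$ satisfying (5.2) and (5.3). There are two cases.

*Case 1.* $\rho(V_0)\le1/2$. Let $\sigma$ satisfy all edges of $G-T$, and set

$$f(v)=\sigma(v)\min\{\operatorname{dist}(v,T),\delta\},\qquad b(v)=1.$$

The function $|f|$ changes by at most $\ell(e)$ along an edge $e$, and it vanishes on $T$. So (5.2) holds. Also $\sum_v\rho(v)|f(v)|\ge\delta/2$, which gives (5.3).

*Case 2.* $\rho(V_0)>1/2$. Draw a node from $\rho$ conditioned on $V_0$, and move it to a nearest node of $T$. Let $\mu$ be the resulting distribution on $T$. Take $A$ from Lemma 4.3, and then $\varphi$ and $M$ from Lemma 4.8. Set

$$\theta(v)=\exp\big(-\beta\max\{0,\operatorname{dist}(v,A)-\delta\}\big),\qquad\Theta=\sum_v\rho(v)\theta(v),$$

where $\theta(v)=0$ if the distance is infinite.

The nodes within distance $\delta$ of $A$ contribute at least $\mu(A)/2\ge1/(8J)$ to $\Theta$. Those at distance greater than $2\delta$ contribute at most $e^{-\beta\delta}=1/(8J)$. So at least half of $\Theta$ comes from nodes within distance $2\delta$ of $A$. By parts (iii) and (i) of Lemma 4.8,

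$$\mathbb E\sum_v\rho(v)\theta(v)|\varphi(v)|\ge\frac\Theta4\ge\mathbb E\,\frac{M\Theta}{4\Lambda}.$$

We can therefore fix an outcome for which the function $f=\theta\varphi$ satisfies

$$0<M\Theta\le4\Lambda\sum_v\rho(v)|f(v)|.\tag{5.5}$$

Set

$$b(v)=\theta(v)\Big(\frac{6M}{\delta}+2\beta|\varphi(v)|\Big).$$

By (5.5),

$$\sum_v\rho(v)b(v)=\frac{6M\Theta}{\delta}+2\beta\sum_v\rho(v)|f(v)|\le\Gamma\sum_v\rho(v)|f(v)|,$$

which is (5.3).

To check (5.2), let $e=uv$ be an edge with $|\varphi(v)|\le|\varphi(u)|$, and let $\theta_0=\min\{\theta(u),\theta(v)\}$. Since $\beta\ell(e)\le1$,

$$\max\{\theta(u),\theta(v)\}\le\exp(\beta\ell(e))\,\theta_0\le(1+2\beta\ell(e))\,\theta_0\le3\theta_0.$$

Using Lemma 4.8(ii), we obtain

$$\begin{aligned}|f(u)-s(e)f(v)|&\le\theta(u)\,|\varphi(u)-s(e)\varphi(v)|+|\theta(u)-\theta(v)|\,|\varphi(v)|\\&\le\theta_0\Big(\frac{6M}{\delta}+2\beta|\varphi(v)|\Big)\ell(e)\\&\le\min\{b(u),b(v)\}\,(y(u)+y(v)).\end{aligned}$$

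This implies (5.2). In both cases Lemma 5.1 supplies $S$ and $X$. $\square$

Linear programming duality turns this theorem into an approximate max-min relation.

**Corollary 5.6.** *Let $G$ and $k$ be as in Theorem 5.4, and let $w\ge0$. Let $\nu$ be the maximum of $\sum_{Y\subseteq V}\lambda_Y\tau(Y)$ over all $\lambda\ge0$ with $\sum_{Y\ni v}\lambda_Y\le w(v)$ for every $v\in V$. Then*

$$\nu\le\tau_w(G)\le c_4\sqrt{\log2k}\;\nu.$$

We now return to coefficients of size up to $R$. They allow us to pass cheaply to a subgraph with a transversal of at most $2n/R$ nodes.

**Proof of the upper bound in Theorem 2.3.** Let $|V|=n$, $y\in K_R(G)$ and $w\ge0$. We may assume that $\tau_w(G)>0$, and scale $w$ so that $\tau_w(G)=2n$. Set

$$a_v=\min\{\lfloor w(v)\rfloor,R\},$$

and let $X$ be a transversal with $a(X)=\tau_a(G)$. Since $a\le w$, we have $a(X)\le2n$. By (2.1) we also have $a(X)\le ay\le wy$.

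Let $T=\{v\in X\mid a_v=R\}$. Then $|T|\le2n/R$, and

$$w(X\setminus T)\le a(X)+n\le wy+n.$$

The set $T$ is a transversal of $G-(X\setminus T)$. Applying Theorem 5.4 to this graph with $k=\lfloor2n/R\rfloor$ gives

$$2n=\tau_w(G)\le n+wy+c_4\sqrt{\log(4n/R)}\;wy.$$

Hence

$$\tau_w(G)\le2\big(1+c_4\sqrt{\log(4n/R)}\big)\,wy.$$

Since $R\le n$, this factor is $O(\sqrt{\log(2n/R)})$. $\square$

## 6. Acyclic induced subgraphs

For a directed graph $D$, let $Q(D)$ be the convex hull of the incidence vectors of the node sets that contain no directed cycle. A *transversal* is now a set $X$ such that $D-X$ is acyclic. We define $\tau_w(D)$, $K_R(D)$ and $\gamma_R(D)$ as before, with $Q(D)$ in place of $P(G)$. Let $\vec\gamma(n,R)$ be the maximum of $\gamma_R(D)$ over the directed graphs with $n$ nodes.

Lemma 3.1 and its proof remain valid with "acyclic" for "balanced" and "arc" for "edge". The cube, however, can be replaced by a graph that gives a much larger gap.

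**Theorem 6.1.** *For all integers $d\ge3$ and $R\ge1$ there is a directed graph $D$ with at most $32Rd^{4d}$ nodes and $\gamma_R(D)\ge d/24$.*

**Proof.** Let $H$ be the $d$-th lexicographic power of a directed cycle of length $d$. Its nodes are the words of length $d$ over $\mathbb Z_d$. For $p\ne q$, the pair $(p,q)$ is an arc if $q_j=p_j+1$ at the first position $j$ where the words differ. The *class* of this arc is $p_j$. We need two properties of $H$.

(a) *Deleting the arcs of any one class makes $H$ acyclic.* For class $i$, order the letters as $i+1,i+2,\ldots,i$. Every remaining arc goes forward in the corresponding lexicographic order.

(b) *Every transversal of $H$ has at least $d^d/2$ nodes.* An acyclic set cannot contain words with all $d$ first letters. The words with a given first letter induce the same construction on shorter words. By induction on the length, an acyclic set has at most $(d-1)^d\le d^d/2$ nodes. The same count occurs for the discrete torus in [5].

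Let $F$ be the bipartite graph with nodes $p^+$ and $p^-$ for every word $p$, and with an edge $p^+q^-$ for every arc $(p,q)$ of $H$. It has $h=2d^d$ nodes. Take the $N$-lift given by Lemma 3.2, and call its node set $L$. Direct each edge over $p^+q^-$ from the fibre of $p^+$ to the fibre of $q^-$, and give it the class of $(p,q)$.

For each word $p$ add a node $t_p$, with arcs from $t_p$ to the whole fibre of $p^+$ and from the whole fibre of $p^-$ to $t_p$. Let $T$ be the set of added nodes. The resulting graph $D$ has $Rh^4+h/2\le32Rd^{4d}$ nodes.

Clearly $D-T$ is acyclic. Every directed cycle of $D$ projects to a closed directed walk of $H$, so by (a) it contains an arc of every class. Also $dR|T|\le Rh^2/4$. By Lemma 3.1, the point $y$ that equals $3/d$ on $L$ and $0$ on $T$ belongs to $K_R(D)$.

Set $w=1$ on $L$ and $w=|L|$ on $T$, so that $wy=3|L|/d$. Let $X\subseteq L$ be a transversal of $D$. Let $Z$ be the set of words $p$ such that $X$ contains at least half of the fibre of $p^+$ or at least half of the fibre of $p^-$.

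If $(p,q)$ is an arc of $H-Z$, then some arc over $p^+q^-$ avoids $X$. So $D-X$ has a directed path from $t_p$ to $t_q$. Hence $H-Z$ is acyclic, and (b) gives

$$|X|\ge N|Z|/2\ge Nd^d/4=|L|/8.$$

A transversal that meets $T$ has weight at least $|L|$. Thus $\tau_w(D)\ge|L|/8=(d/24)\,wy$. $\square$

**Corollary 6.2.** *For $n\ge16R$,*

$$\vec\gamma(n,R)\ge c_5\,\frac{\log(n/R)}{\log\log(n/R)}.$$

*For fixed $\varepsilon>0$ and $1\le R\le n^{1-\varepsilon}$ we have $\vec\gamma(n,R)=(\log n)^{1+o(1)}$, whereas $\gamma(n,R)=\Theta(\sqrt{\log n})$, with constants depending on $\varepsilon$.*

**Proof.** Apply Theorem 6.1 with the largest $d\ge3$ such that $32Rd^{4d}\le n$, and add isolated nodes. Then $\log(n/R)=O(d\log d)$, which gives the first assertion. If there is no such $d$, then $n/R$ is bounded and $\vec\gamma(n,R)\ge1$ suffices.

The directed cycle inequalities are rank inequalities, and their integrality gap is $O(\log n\log\log n)$. This is due to Seymour [15]; see [9] for the weighted version. Together with the first assertion and Theorem 2.3, it gives the second assertion. $\square$

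For directed graphs and $R\le n^{1-\varepsilon}$, these upper and lower bounds differ by a factor of order $(\log\log n)^2$. We leave the exact order open.
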